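# Category-Adaptive Variable Screening by Upper Confidence Limits, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Category-adaptive screening uses a rank utility to find the covariates that matter for one level of a categorical response. Its original guarantees are sufficient conditions with unspecified constants, for categories of comparable size. We rank the covariates by an empirical likelihood upper confidence limit for this utility. We prove finite-sample bounds for sure screening, ranking and model size. Apart from marginal signal conditions, they assume nothing about the class probabilities, the number of classes, the dimension or the covariate distribution. They cover prospective samples, and response-selective samples in which every class is observed and the prevalences are known. Lower bounds for arbitrary rules match them for each marginal distribution, up to factors arbitrarily close to one in the exponents and a shift in the signal that does not depend on the dimension $p$. When this shift is negligible, we obtain thresholds with exact constants in two regimes: $\log p$ small relative to the group sizes, and $\log p$ proportional to the size of a rare class. Two examples show that the original ranking can miss the threshold, and that its published guarantee for response-selective samples fails with three classes.

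**Keywords:** Categorical response; Empirical likelihood; Feature screening; Lower bound; Response-selective sampling

## 1 Introduction

Marginal screening (Fan and Lv 2008) reduces a very large set of covariates to a manageable one by scoring each covariate separately. For a categorical response, the model-free scores of Mai and Zou (2013) and Cui et al. (2015) select one set of covariates for all classes. Xie et al. (2020) allowed the set to depend on the class, and scored each covariate by comparing its ranks in one class with its ranks in the whole sample. Their main theorem gives sure screening, ranking consistency and a bound on the model size. It assumes $R=O(n^\xi)$ classes with probabilities of order $1/R$, and for signals of size $n^{-\kappa}$ it allows $\log p=o(n^{1-2\kappa-\xi})$. Qin et al. (2025) extended this type of analysis to federated data.

These results do not determine how weak a signal can be, or how few covariates a rule can afford to keep. Exact boundaries for variable selection are known in Gaussian and other additive error models (Butucea et al. 2018; Gao and Stoev 2020), and Moryoussef and Kipnis (2026) give one for Gaussian multiclass classification. We know of no published counterpart for the category-adaptive problem, in which the distributions are unrestricted.

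Response-selective sampling raises a further difficulty. Theorem 2 of Xie et al. (2020) states that their procedure needs no change under such designs. However, the utility depends on the class proportions, as Qin et al. (2025) observed in their study of label shift. We show that the stated theorem is false, and that some information about the prevalences is needed.

In this paper we rank each covariate by the largest utility compatible with the data. Theorem 1 gives the three screening properties in finite samples, with an exponent determined by the distribution of each covariate. It covers prospective samples, and response-selective samples with known prevalences and every class observed. Theorem 2 shows that no rule does better, up to factors near one in the exponents and a shift in the signal of order at most $n_*^{-1/2}$, where $n_*$ is the smallest group size. Theorem 3 derives explicit thresholds under growth conditions.

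For example, take a prospective sample, a class of probability $\pi$, $s$ active covariates and $p-s\to\infty$ continuous noise covariates. If $\log p=o\{n\min(\pi,1-\pi)\}$, the threshold for ranking consistency, on the scale of Xie et al. (2020), is
$$\sqrt{\frac{1-\pi}{6n\pi}}\,\Big\{\sqrt{\log (p-s)}+\sqrt{\log s}\Big\}.$$
Our ranking attains it with a tuning parameter close to $\log s$. The original ranking attains it when $\log s=o(\log p)$, but not in general.

The method has several antecedents. Empirical likelihood is due to Owen (1988), and Chang et al. (2013) used it for screening by measuring the evidence against a zero signal. We measure the evidence against a large signal instead, as the KL-UCB index of Cappé et al. (2013) does for bandits. The large deviation optimality of likelihood methods goes back to Hoeffding (1965); see also Kitamura (2001). The closest result is that of Van Parys et al. (2021), who show that relative entropy bounds on an expected cost are optimal for a fixed exponential error rate as $n\to\infty$. Deep et al. (2025) and Zhu and Duchi (2026) study related intervals and tests for a mean. Screening requires bounds for a nonlinear functional of several samples that are uniform in the distribution and in the error level.

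Section 2 presents the procedure and the three theorems. Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Main results and methodologies

### 2.1 Category-adaptive screening by upper confidence limits

Let $Y$ take the values $y_1,\dots,y_R$ with positive probabilities $\pi_1,\dots,\pi_R$, and let $\boldsymbol X=(X_1,\dots,X_p)^\top$. Fix a category $r$ and let $W_r$ be the indicator of $Y=y_r$. The active set $\mathcal A$ consists of the covariates on which $\Pr(W_r=1\mid\boldsymbol X)$ functionally depends. Write $s=|\mathcal A|$, with $1\le s<p$.

We divide the observations into groups $0,1,\dots,m$ with weights $w_0,\dots,w_m$. Group $0$ is category $r$, and $w_0=1$.

- In a *prospective sample*, all other categories form a single group, so $m=1$ and $w_1=1$. No prevalence has to be known.
- In a *response-selective sample*, each other category is a group, so $m=R-1$. The weight of a group is its population probability divided by $1-\pi_r$, and is assumed known.

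In both cases $\sum_{k\ge1}w_k=1$. All probabilities are conditional on the group labels. Group $k$ then contains $n_k\ge1$ independent draws from the population distribution of $\boldsymbol X$ in that group. Put
$$n_*=\min_k n_k,\qquad \sigma^2=\sum_{k=0}^m\frac{w_k^2}{n_k},\qquad \rho=\sum_{k=0}^m\frac{w_k}{\sqrt{n_k}},$$
so that $\sigma\le\rho\le\min(\sigma\sqrt{m+1},\,2/\sqrt{n_*})$.

A *law* is a tuple $P=(P_0,\dots,P_m)$ of distributions on $\mathbb R$. It is a *noise law* if all its components are the same continuous distribution. Let $P^j$ be the law of $X_j$ in the groups, and $\hat P^j$ its empirical version. Define
$$B(F,F')=\frac12\iint \operatorname{sgn}(y-x)\,dF(x)\,dF'(y),\qquad \theta(P)=\sum_{k=1}^m w_kB(P_0,P_k),$$
and $\theta_j=\theta(P^j)$. For a continuous covariate, the utility of Xie et al. (2020) is $\tau_{j,r}=(1-\pi_r)\theta_j$. The normalization $\theta_j$ is also used by Qin et al. (2025).

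For two laws, let $K(Q,P)=\sum_k n_k\,\mathrm{KL}(Q_k\|P_k)$, where KL is the Kullback–Leibler divergence. Given $b\ge0$, our screening statistic is
$$T_j(b)=\sup\{|\theta(G)|:\ K(\hat P^j,G)\le b\}. \tag{2.1}$$
We select either
$$\hat{\mathcal A}=\{j:T_j(b)\ge\gamma\}\qquad\text{or}\qquad \tilde{\mathcal A}=\{j:T_j(b)\text{ is among the } d \text{ largest}\},$$
where $s\le d<p$ and ties are broken arbitrarily.

**Remark 1.** The statistic depends only on ranks and can be computed by convex optimization. Let $k(i)$ be the group of observation $i$. To maximize $\theta(G)$, give observation $i$ mass $g_i$. Put the remaining mass of $G_0$ below all the data, and that of the other $G_k$ above. Then $1/2-\sup\theta(G)$ is the minimum of
$$\frac12\sum_{k(i)=0}\ \sum_{k(l)\ge1}w_{k(l)}\,g_ig_l\,\{1+\operatorname{sgn}(X_{ij}-X_{lj})\}$$
subject to $\sum_{k(i)=k}g_i\le1$ for each $k$ and $-\sum_i\log(n_{k(i)}g_i)\le b$. This problem is convex in the variables $\log g_i$, and the infimum of $\theta(G)$ is found symmetrically. In a prospective sample without ties, the original statistic satisfies $|\hat\tau_{j,r}|=n_1T_j(0)/(n+1)$. Thus $b=0$ gives the original ranking.

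The performance of (2.1) is described by
$$M_P(a,b)=\sup\{|\theta(G)|:\ K(Q,P)\le a\text{ and }K(Q,G)\le b\text{ for some law }Q\},$$
$$I_P(t,b)=\inf\{a\ge0:\ M_P(a,b)\ge t\},$$
with $\inf\emptyset=\infty$. The function $M_P$ is a modulus of continuity in the spirit of Donoho and Liu (1991). Informally, $Q$ describes data that arise with probability $e^{-a}$ under $P$ and with probability $e^{-b}$ under $G$. Finally, write
$$\alpha=\log\frac{p-s+1}{d-s+1},\qquad \beta=\log s,\qquad \delta=\min_{j\in\mathcal A}|\theta_j|.$$

**THEOREM 1.** *Let $0<\epsilon\le1/4$, $b\ge0$ and $\eta=8\epsilon^{-3/2}\rho$. The following hold for every distribution of the covariates.*

(i) (Sure screening property) *If $|\theta_j|\ge\gamma+\eta$, then $\Pr(j\notin\hat{\mathcal A})\le2e^{-(1-2\epsilon)b}$. Hence, for $\gamma\le\delta-\eta$,*
$$\Pr(\mathcal A\subset\hat{\mathcal A})\ge1-2s\,e^{-(1-2\epsilon)b}.$$

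(ii) (Ranking consistency property) *If $a\ge0$ and $\delta>\max_{j\notin\mathcal A}M_{P^j}(a,(1+\epsilon)b)+2\eta$, then*
$$\Pr(\mathcal A\subset\tilde{\mathcal A})\ge1-2e^{\beta-(1-2\epsilon)b}-2e^{\alpha-(1-\epsilon)a}.$$
*For $d=s$, the same bound holds for the event $\min_{j\in\mathcal A}T_j(b)>\max_{j\notin\mathcal A}T_j(b)$.*

(iii) (Controlling false discoveries) *For every $j$,*
$$\Pr(j\in\hat{\mathcal A})\le2\exp\{-(1-\epsilon)\,I_{P^j}(\gamma-\eta,(1+\epsilon)b)\}.$$
*The sum of these bounds over $j\notin\mathcal A$ bounds the expected number of false discoveries.*

The proof does not use the definition of $\mathcal A$, so the theorem applies to any set of $s$ covariates.

**Remark 2.** Theorem 1 yields the rates in Theorem 1 of Xie et al. (2020), without their factor $2n+3$. By (A.1) below,
$$M_P(a,b)\le|\theta(P)|+\sigma\sqrt{a+b}.$$
Under their Conditions (C1) and (C3), $n_*\ge c_1n/(2R)$ outside an event of probability $2e^{-c_1n/(8R)}$, and then $\sigma\le\rho=O(n^{(\xi-1)/2})=o(n^{-\kappa})$. For parts (i) and (iii), take $\epsilon=1/4$, $\gamma=cn^{-\kappa}$, and $b$ a small multiple of $n^{1-2\kappa-\xi}$. For part (ii) with their gap $m_0$, take $a=b$ a small multiple of $nm_0^2/R$.

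### 2.2 Lower bounds for arbitrary screening rules

A *rule* is any procedure that returns a set $\hat S\subset\{1,\dots,p\}$. It may be randomized, and it may use all the covariates jointly.

**THEOREM 2.** *For each $0<\epsilon\le1/4$ there is a constant $C$, depending only on $\epsilon$, with the following properties.*

(i) (Unavoidable false discoveries) *Let $t>0$ and $b\ge C$. Suppose that, under every distribution of the covariates, a rule satisfies $\Pr(j\notin\hat S)\le e^{-b}$ for all $j$ with $|\theta_j|\ge t$. Then, under every distribution and for every $j$,*
$$\Pr(j\in\hat S)\ge C^{-1}\exp\{-(1+\epsilon)\,I_{P^j}(t+C\rho,(1-\epsilon)b)\}.$$

(ii) (Necessary signal strength) *For every law $P$ there is a law $G$, continuous if $P$ is, such that*
$$|\theta(G)|\ge M_P((1-\epsilon)\alpha,(1-\epsilon)\beta)-C\rho$$
*and the following holds. Let the covariates be independent within groups, with law $G$ for $j\in S$ and law $P$ otherwise. For every rule with $|\hat S|\le d$, even one that knows $P$, $G$ and $s$, some set $S$ of size $s$ has*
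$$\Pr(S\subset\hat S)\le\exp(-s^{\epsilon^2}/C)+Ce^{-\epsilon^2\alpha}.$$
*If $P$ is a noise law and $\theta(G)\ne0$, then $S$ is the active set.*

**Remark 3.** Our procedure meets the requirement in part (i) if it is run with $\gamma=t-\eta$ and radius $(b+\log2)/(1-2\epsilon)$. Its bound in Theorem 1(iii) then agrees with Theorem 2(i), up to a constant prefactor, factors $1+O(\epsilon)$ and a shift of order $\rho$ in $t$. This comparison holds separately for every covariate and every joint distribution, so it also applies to the expected model size. Part (ii) matches Theorem 1(ii) in the same sense. When $P$ is not a noise law, part (ii) concerns a set of covariates with large utilities, which need not be the active set.

### 2.3 Exact thresholds with prospective and response-selective samples

We now let all quantities depend on $n$. Put $L=\alpha+\beta$ and $\epsilon_n=\{\rho/(\sigma\sqrt L)\}^{2/5}$. We use the following conditions.

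(D1) $\alpha\to\infty$ and $\rho=o(\sigma\sqrt L)$.

(D2) $L=o(n_*)$.

(D3) $n_0=o(\min_{k\ge1}n_k)$, $\beta=o(n_0)$ and $\alpha/n_0\to\zeta\in(0,\infty)$.

Given $\alpha\to\infty$, Condition (D1) holds for every prospective sample. For a response-selective sample it holds if $R=o(L)$, and also for any $R$ if $n_0=O(n_*)$. Conditions (D2) and (D3) describe alternative regimes. Under (D3) the category is rare and the dimension is at least exponential in its sample size, which the conditions of Xie et al. (2020) exclude.

Let $\mathcal N$ be a nonempty class of laws. Consider all distributions under which some set $S$ of $s$ covariates has $|\theta_j|\ge t$ and every other covariate has its law in $\mathcal N$. We call $\delta^*$ a *threshold for $\mathcal N$* if, for every fixed $c>0$:

- for $t=\delta^*+c\sigma\sqrt L$, $\Pr(S\subset\tilde{\mathcal A})\to1$ uniformly over these distributions;
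- for $t=\delta^*-c\sigma\sqrt L$ and any rules with $|\hat S|\le d$, the worst-case value of $\Pr(S\subset\hat S)$ has upper limit below one, and tends to zero if $s\to\infty$.

**THEOREM 3.** *Suppose that Condition (D1) holds and $\beta+5\epsilon_nL\le b\le\beta+o(L)$.*

(i) (General inactive covariates) *Under Condition (D2), a threshold for $\mathcal N$ is*
$$\sup_{P\in\mathcal N}\Big\{|\theta(P)|+\sqrt{2V(P)}\,(\sqrt\alpha+\sqrt\beta)\Big\},\qquad V(P)=\sum_{k=0}^m\frac{\operatorname{Var}_{P_k}(f_k)}{n_k}.$$
*Here $f_0(x)=\sum_{k\ge1}w_kB(\Delta_x,P_k)$ and $f_k(x)=w_kB(P_0,\Delta_x)$ for $k\ge1$, where $\Delta_x$ is the point mass at $x$.*

(ii) (Independent inactive covariates) *Under Condition (D2), a threshold for the noise laws is $\sigma(\sqrt\alpha+\sqrt\beta)/\sqrt6$. For the continuous laws under which the covariate is independent of $W_r$ in the population, a threshold is $\sigma_*(\sqrt\alpha+\sqrt\beta)/\sqrt6$, where*
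$$\sigma_*^2=\frac1{n_0}+E\max(Z_1,Z_2,Z_3)$$
*and the $Z_i$ are independent, taking the value $w_k/n_k$ with probability $w_k$ for $k=1,\dots,m$.*

(iii) (Rare category) *Under Condition (D3), a threshold for the noise laws is $h^{-1}(\zeta)$, where*
$$h(x)=\sup_{u>0}\Big\{ux-\log\frac{\sinh(u/2)}{u/2}\Big\},\qquad 0\le x<1/2.$$

*If $\beta=o(\alpha)$, all three parts also hold with $b=0$.*

**Remark 4.** Since $\sigma^2=1/n_0+EZ_1$, part (ii) measures the cost of heterogeneity. When inactive covariates may separate the other categories from one another, a mean is replaced by the expected maximum of three draws. By the Cauchy–Schwarz inequality, $\sigma_*\ge\sigma\ge2/\sqrt n$, with equality throughout when $n_k=nw_k/2$. Both thresholds are therefore smallest when half the sample comes from category $r$ and the rest is allocated in proportion to prevalence.

**Remark 5.** Replacing the weights by estimates $\hat w_k$ changes each $T_j(b)$ by at most $\frac12\sum_k|\hat w_k-w_k|$. The thresholds are still attained if this sum is $o_p(\sigma\sqrt L)$.

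## 3 Examples

**Example 1.** This example shows that the original ranking can miss the threshold. Take a prospective sample with covariates independent within groups, and give the inactive covariates a noise law. In group $1$, each active covariate is uniform on $[0,1]$. In group $0$, it is uniform on $[-1,0]$ with probability $1/2+\mu$, and on $[1,2]$ otherwise. To obtain a common support, mix each of these two distributions with the uniform distribution on $[-1,2]$, with weight $1/n_0$. Then $\delta=\mu+O(1/n_0)$.

**PROPOSITION 1.** *In Example 1, suppose that $n_0=o(n_1)$, $\alpha\asymp\beta\to\infty$, $L=o(n_0)$ and*
$$\delta\sim c\,\frac{\sqrt\alpha+\sqrt{3\beta}}{\sqrt{6n_0}}\quad\text{for some } c\in(0,1).$$
*Then the $d$ covariates with the largest $|\hat\tau_{j,r}|$ contain $\mathcal A$ with probability tending to zero.*

The threshold in Theorem 3(ii) has $\sqrt\beta$ in place of $\sqrt{3\beta}$. For instance, let $s\sim p^{1/4}$ and $\delta=1.55\sqrt{\log p/(6n_0)}$. Since $1+1/2<1.55<\sqrt{1/2}+\sqrt{3/4}$, our procedure ranks all $s$ active covariates first with probability tending to one. With probability tending to one, the original ranking misses an active covariate even when it keeps $s^2$ covariates.

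**Example 2.** This example shows why weights are needed. Let $R=3$, $r=1$ and $\pi_1=\pi_2=\pi_3=1/3$, and sample the categories in proportions $(1/3,1/2,1/6)$. With $\psi(x)=(x-1/2)/2$, let $(X_1,X_2)$ have the densities
$$1,\qquad 1-\psi(x_1)+\psi(x_2),\qquad 1+3\psi(x_1)-\psi(x_2)$$
on $[0,1]^2$ in the three categories. Let the other covariates be independent uniform noise. Applying the normal quantile function to every coordinate gives support $\mathbb R^p$ and changes no ranks.

The population density of $(X_1,X_2)$ is $1+2\psi(x_1)/3$. Hence $\mathcal A=\{1\}$, $\tau_{1,1}=1/36$, and $\tau_{j,1}=0$ for $j\ge2$. Conditions (C1)–(C5) of Xie et al. (2020) all hold.

The density in the sample, however, is $1+\psi(x_2)/3$. Their unweighted statistic therefore converges to $0$ for the active covariate $X_1$, and to $1/72$ for the inactive covariate $X_2$. This contradicts parts (i) and (ii) of their Theorem 2. The step that fails is their identity $\zeta_j^*(r)=\zeta_j(r)$, whose two sides are expectations under different mixtures.

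The same data distribution also arises from a population with prevalences $(1/3,1/2,1/6)$, and there $\mathcal A=\{2\}$. No ranking based on the sample alone is consistent for both populations.

## 4 Conclusion

Ranking by an upper confidence limit gives category-adaptive screening guarantees that match lower bounds for each marginal distribution, in the sense of Remark 3. Three limitations remain. First, signal is measured by the marginal utility, so active covariates with $\theta_j=0$ are not covered. Second, the optimal $b$ requires $\log s$ up to $o(L)$, although an upper bound for $s$ keeps the guarantees of Theorem 1 available. Third, in response-selective designs with very many small groups, $\rho$ can exceed $\sigma\sqrt L$. Theorems 1 and 2 still hold there, but they no longer determine the threshold.

## Appendix

We identify a distribution with its distribution function and put $D(P,Q)=\sum_{k=0}^mw_k\|P_k-Q_k\|_\infty$. The form $B$ is antisymmetric, and $B(F,F')=\frac12\int\{F(y)+F(y-)-1\}\,dF'(y)$. These facts and the inequalities of Pinsker and Cauchy–Schwarz give
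$$|\theta(P)-\theta(Q)|\le D(P,Q)\le\sigma\sqrt{K(Q,P)/2}. \tag{A.1}$$
The empirical distribution $\hat F$ of $l$ independent draws from $F$ satisfies $\Pr(\|\hat F-F\|_\infty>x)\le2e^{-2lx^2}$ (Massart 1990). Integration gives $E\|\hat F-F\|_\infty^2\le(1+\log2)/(2l)$, so
$$E\|\hat F-F\|_\infty\le l^{-1/2}. \tag{A.2}$$

For a law $P$, let $\mathbb P=\bigotimes_kP_k^{\otimes n_k}$ be the distribution of one data column, and define $\mathbb Q$ and $\mathbb G$ likewise. We write $\hat P$ for the empirical law of the column. Throughout, $0<\epsilon\le1/4$.

Lemmas 1 and 3 are the forms of the upper and lower Sanov bounds that we need. Lemma 1 combines the symmetrization of Vapnik and Chervonenkis (1971) with the argument of Csiszár (1984) for convex sets. Conditioning on a block of observations is also used in finite de Finetti theorems (Gavalakis and Kontoyiannis 2021). Lemma 3 is the classical change of measure, with a truncation.

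**LEMMA 1.** *Let $a\ge0$, and let $\mathcal E$ be an event determined by $\hat P$ with $\mathbb P(\mathcal E)>2e^{-(1-\epsilon)a}$. Then there are a column in $\mathcal E$ and a law $Q$ such that $K(Q,P)\le a$ and, for that column, $D(Q,\hat P)\le8\rho/\sqrt\epsilon$.*

*Proof of Lemma 1.* Let $J=\{k:\epsilon n_k\ge1\}$, and let $D_J$ and $\rho_J$ be the sums defining $D$ and $\rho$, restricted to $J$. For $k\notin J$, set $Q_k=P_k$. These groups contribute at most $\sum_{k\notin J}w_k\le(\rho-\rho_J)/\sqrt\epsilon$ to $D(Q,\hat P)$. We may therefore assume that $J$ is nonempty.

Split each group $k\in J$ into a first block of $l_k=\lfloor\epsilon n_k\rfloor\ge\epsilon n_k/2$ observations and a second block of $n_k-l_k\ge(1-\epsilon)n_k\ge3\epsilon n_k$ observations. Call their empirical distributions $\hat P'_k$ and $\hat P''_k$.

Generate the observations as $P_k^{-1}(U_i)$ with independent uniform $U_i$. Then $D_J(\hat P',\hat P'')\le N$, where $N$ is the same distance computed from the $U_i$. The variable $N$ depends only on the within-group ranks of the $U_i$. It is thus independent of their order statistics, and hence of $\mathcal E$. By (A.2),
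$$EN\le(\sqrt2+1/\sqrt3)\rho_J/\sqrt\epsilon\le2\rho_J/\sqrt\epsilon.$$
Put $t=4\rho_J/\sqrt\epsilon$. By Markov's inequality, the event $\mathcal E\cap\{D_J(\hat P',\hat P'')\le t\}$ has probability greater than $e^{-(1-\epsilon)a}$.

By Fubini's theorem, we can fix all observations outside the second blocks so that the corresponding section of this event has probability greater than $e^{-(1-\epsilon)a}$. Let $\nu$ be the distribution of the second blocks conditioned on this section, and set $Q_k=E_\nu\hat P''_k$ for $k\in J$. The divergence of $\nu$ from the unconditioned product measure is less than $(1-\epsilon)a$. Superadditivity and convexity of the divergence give
$$\sum_{k\in J}(n_k-l_k)\,\mathrm{KL}(Q_k\|P_k)\le(1-\epsilon)a,$$
so $K(Q,P)\le a$.

Since $\hat P'$ is fixed, Jensen's inequality gives $D_J(Q,\hat P')\le t$. Every column in the section lies in $\mathcal E$ and has $D_J(\hat P,\hat P')\le t$. The triangle inequality completes the proof. ∎

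**LEMMA 2.** *For laws $Q,Q',G$ with $K(Q,G)<\infty$, there is a law $G'$ with*
$$K(Q',G')\le(1+\epsilon)K(Q,G),\qquad D(G,G')\le D(Q,Q')/\epsilon.$$

*Proof of Lemma 2.* It suffices to treat one group, so we drop the index $k$. Let $g$ be the density, relative to $Q$, of the absolutely continuous part of $G$. Then
$$\mathrm{KL}(Q\|G)=-\int\log g\,dQ\ge\int(g-1-\log g)\,dQ.$$
Put $\tilde g(u)=\min\{g(Q^{-1}(u)),1/\epsilon\}$ and $H(x)=\int_0^x\tilde g(u)\,du$. The measure $\min(g,1/\epsilon)\,dQ$ has distribution function $H\circ Q$, so $G-H\circ Q$ is a nonnegative measure. Define the probability distribution
$$G'=H\circ Q'+(G-H\circ Q).$$
Since $H$ is $(1/\epsilon)$-Lipschitz, $\|G-G'\|_\infty\le\|Q-Q'\|_\infty/\epsilon$.

The measures $Q'$ and $H\circ Q'$ are the images of $du$ and $\tilde g(u)\,du$ under the quantile function of $Q'$. The density of the second relative to the first is therefore a conditional expectation of $\tilde g$. Since $G'\ge H\circ Q'$ as measures, Jensen's inequality gives
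$$\mathrm{KL}(Q'\|G')\le-\int_0^1\log\tilde g(u)\,du=\mathrm{KL}(Q\|G)+\int_{g>1/\epsilon}\log(\epsilon g)\,dQ.$$
For $g\ge4$ we have $\log(\epsilon g)\le\epsilon g/e\le\epsilon(g-1-\log g)$. The last integral is thus at most $\epsilon\,\mathrm{KL}(Q\|G)$. ∎

**LEMMA 3.** *There is $C_1>1$, depending only on $\epsilon$, with the following property. If $K(Q,P)\le a$ and $K(Q,G)\le b$, then there are a law $G'$ with $G'_k\in\{G_k,P_k\}$ and $D(G,G')\le C_1\rho$, and a probability measure $\nu$ on columns, such that*
$$\mathbb P\ge C_1^{-1}e^{-(1+\epsilon)a}\nu,\qquad \mathbb G'\ge C_1^{-1}e^{-(1+\epsilon)b}\nu,\qquad \nu\{D(\hat P,Q)\le C_1\rho\}=1.$$

*Proof of Lemma 3.* Let $\lambda=\epsilon^2/200$. We may assume $a,b\ge\lambda^{-2}$, since raising them to this level only changes $C_1$. In each group with $n_k<4\lambda^{-2}$, replace both $Q_k$ and $G_k$ by $P_k$. This increases neither divergence, and it moves each law by at most $2\rho/\lambda$ in $D$. Call the new laws $Q$ and $G'$.

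Let $\ell_k=\log(dQ_k/dP_k)$, $\ell'_k=\log(dQ_k/dG'_k)$ and $u_k=\mathrm{KL}(Q_k\|P_k)$. The function $\phi(x)=e^{-x}-1+x$ satisfies
$$\int\phi(\ell_k)\,dQ_k\le u_k,\qquad \phi(x)\ge\frac{x^2}{2+\max(x,0)}. \tag{A.3}$$
The analogous bound holds for $\ell'_k$.

Put $E_k=\{\ell_k\le\lambda a,\ \ell'_k\le\lambda b\}$ and $q_k=1-Q_k(E_k)$. Since $\phi(x)\ge x/2$ for $x\ge2$, Markov's inequality gives $\sum_kn_kq_k\le4/\lambda$. In the replaced groups $q_k=0$, so $q_k\le\lambda$ for all $k$. For $\tilde Q_k=Q_k(\cdot\mid E_k)$, it follows that
$$\tilde{\mathbb Q}\le e^{8/\lambda}\,\mathbb Q,\qquad D(\tilde Q,Q)\le\sum_kw_kq_k\le4\rho/\lambda.$$

Let $\Lambda=\log(d\mathbb Q/d\mathbb P)$ and $\Lambda'=\log(d\mathbb Q/d\mathbb G')$. By (A.3) and the Cauchy–Schwarz inequality,
$$\int_{E_k}\ell_k\,dQ_k\le u_k+\sqrt{2u_kq_k},\qquad \int_{E_k}\ell_k^2\,dQ_k\le(2+\lambda a)u_k.$$
Hence, under $\tilde{\mathbb Q}$,
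$$E\Lambda\le\frac{a+\sqrt{8a/\lambda}}{1-\lambda}\le\frac{1+\sqrt{8\lambda}}{1-\lambda}\,a\le\Big(1+\frac\epsilon2\Big)a,\qquad \operatorname{Var}\Lambda\le\frac{(2+\lambda a)a}{1-\lambda}\le4\lambda a^2.$$
Chebyshev's inequality gives $\tilde{\mathbb Q}\{\Lambda>(1+\epsilon)a\}\le16\lambda/\epsilon^2<1/8$. The same holds for $\Lambda'$ with $b$ in place of $a$. By (A.2), $\tilde{\mathbb Q}\{D(\hat P,\tilde Q)>4\rho\}\le1/4$.

Let $\nu$ be $\tilde{\mathbb Q}$ conditioned on none of these three events occurring. Then $\nu\le2e^{8/\lambda}\mathbb Q$. Moreover, $\Lambda\le(1+\epsilon)a$, $\Lambda'\le(1+\epsilon)b$ and $D(\hat P,\tilde Q)\le4\rho$ hold $\nu$-almost surely. The three claims follow. ∎

**LEMMA 4.** *Let $\chi=\sigma/\sqrt{n_*}$ and $\omega=\sqrt{2V(P)}(\sqrt a+\sqrt b)$. If $K(Q,P)\le a$ and $K(Q,G)\le b$, then $|\theta(G)-\theta(P)|\le\omega+6(a+b)\chi$. For either sign, some such $Q$ and $G$ have $\theta(G)$ within $6(a+b)\chi$ of $\theta(P)\pm\omega$. Consequently,*
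$$\big|M_P(a,b)-|\theta(P)|-\omega\big|\le6(a+b)\chi.$$

*Proof of Lemma 4.* Write $u_k=\mathrm{KL}(Q_k\|P_k)$, $v_k=\mathrm{KL}(Q_k\|G_k)$ and $V=V(P)$. By bilinearity,
$$\theta(G)-\theta(P)=\sum_{k\ge0}\int f_k\,d(G_k-P_k)+\sum_{k\ge1}w_kB(G_0-P_0,G_k-P_k). \tag{A.4}$$
Pinsker's inequality gives $\|G_k-P_k\|_1\le2\sqrt{u_k+v_k}$, where $\|\cdot\|_1$ is the total variation norm. The second sum in (A.4) is therefore at most $2(a+b)\chi$ in absolute value.

The range of $f_k$ has length at most $w_k$. Bernstein's bound on the moment generating function and the variational formula for KL (Boucheron et al. 2013, Theorem 2.10 and Lemma 4.18) give
$$\Big|\int f_k\,d(Q_k-P_k)\Big|\le\sqrt{2u_k}\,\operatorname{sd}_{P_k}(f_k)+w_ku_k/3.$$
The same holds with $(G_k,v_k)$ in place of $(P_k,u_k)$. The squared $L^2$ distance between root densities is at most KL, so
$$\operatorname{sd}_{G_k}(f_k)\le\operatorname{sd}_{P_k}(f_k)+w_k(\sqrt{u_k}+\sqrt{v_k}).$$
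Combining these bounds,
$$\Big|\int f_k\,d(G_k-P_k)\Big|\le(\sqrt{2u_k}+\sqrt{2v_k})\operatorname{sd}_{P_k}(f_k)+3w_k(u_k+v_k).$$
Sum over $k$, using the Cauchy–Schwarz inequality and $w_k/n_k\le\chi$. The first sum in (A.4) is then at most $\omega+3(a+b)\chi$ in absolute value, which proves the first claim.

For the second claim, take $Q=G=P$ if $\omega\le4(a+b)\chi$. Otherwise $V>0$, and $z=\chi(\sqrt{2a}+\sqrt{2b})/\sqrt V$ satisfies $z\omega\le4(a+b)\chi$, so $z<1$. Put
$$t=(1-z)\sqrt{2a/V},\qquad t'=(1-z)\sqrt{2b/V},\qquad \bar f_k=f_k-\int f_k\,dP_k,$$
$$dQ_k=(1\pm t\bar f_k/n_k)\,dP_k,\qquad dG_k=\{1\pm(t+t')\bar f_k/n_k\}\,dP_k.$$
Both densities are at least $1-z$. Taylor's formula gives $\mathrm{KL}(q\|g)\le\int(q-g)^2/\{2\min(q,g)\}$ for densities $q$ and $g$. Hence $K(Q,P)\le a$ and $K(Q,G)\le b$. The first sum in (A.4) equals $\pm(t+t')V=\pm(1-z)\omega$, which is within $4(a+b)\chi$ of $\pm\omega$. ∎

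*Proof of Theorem 1.* Consider a column with law $P$ and statistic $T=T(b)$. We first show that
$$\Pr\{T<|\theta(P)|-\eta\}\le2e^{-(1-2\epsilon)b}, \tag{A.5}$$
$$\Pr\{T>M_P(a,(1+\epsilon)b)+\eta\}\le2e^{-(1-\epsilon)a}. \tag{A.6}$$

Suppose that (A.5) fails. Since $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$, Lemma 1 gives a column in the event and a law $Q$ with $K(Q,P)\le b/(1+\epsilon)$ and $D(Q,\hat P)\le\epsilon\eta$. Lemma 2, with $Q'=\hat P$ and $G=P$, gives $G'$ with $K(\hat P,G')\le b$ and $D(P,G')\le\eta$. By (A.1), this column has $T\ge|\theta(P)|-\eta$, a contradiction.

Suppose that (A.6) fails. Lemma 1 gives a column in the event and a law $Q$ with $K(Q,P)\le a$ and $D(Q,\hat P)\le\epsilon\eta$. For any $G$ with $K(\hat P,G)\le b$, Lemma 2 gives $G'$ with $K(Q,G')\le(1+\epsilon)b$ and $D(G,G')\le\eta$. Hence $|\theta(G)|\le M_P(a,(1+\epsilon)b)+\eta$. Taking the supremum over $G$ again gives a contradiction.

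Part (i) follows from (A.5) and a union bound.

For part (ii), let $\bar M$ be the maximum in its hypothesis. By (A.5), all active covariates have $T_j\ge\delta-\eta$, except with probability $2e^{\beta-(1-2\epsilon)b}$. By (A.6) and Markov's inequality, at most $d-s$ inactive covariates have $T_j>\bar M+\eta$, except with probability $2e^{\alpha-(1-\epsilon)a}$. Since $\delta-\eta>\bar M+\eta$, both conclusions follow.

For part (iii), take any $0\le a<I_{P^j}(\gamma-\eta,(1+\epsilon)b)$. If there is no such $a$, the bound is trivial. Otherwise $M_{P^j}(a,(1+\epsilon)b)+\eta<\gamma$, so (A.6) bounds $\Pr(j\in\hat{\mathcal A})$. Now let $a$ increase to its limit. ∎

*Proof of Theorem 2.* Take $C=\max\{2C_1+2,\ \epsilon^{-2}\log(2C_1)\}$.

For part (i), write $P=P^j$ and take $a>I_P(t+C\rho,(1-\epsilon)b)$; the claim is trivial if this exponent is infinite. There are laws $Q$ and $G$ with
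$$K(Q,P)\le a,\qquad K(Q,G)\le(1-\epsilon)b,\qquad |\theta(G)|\ge t+C_1\rho.$$
Lemma 3 supplies $G'$ and $\nu$, and $|\theta(G')|\ge t$ by (A.1).

In each group, fix a version of the conditional distribution of the other covariates given $X_j$. Form a second distribution of $\boldsymbol X$ by keeping these kernels and changing the law of $X_j$ to $G'$. The probability $\varphi$ that $j\in\hat S$, given column $j$, is the same function under both distributions. The assumption on the rule gives
$$e^{-b}\ge\int(1-\varphi)\,d\mathbb G'\ge C_1^{-1}e^{-(1-\epsilon^2)b}\int(1-\varphi)\,d\nu.$$
Thus $\int\varphi\,d\nu\ge1-C_1e^{-\epsilon^2b}\ge1/2$, and so $\int\varphi\,d\mathbb P\ge(2C_1)^{-1}e^{-(1+\epsilon)a}$. Letting $a$ decrease proves part (i).

For part (ii), choose $Q$ and $G$ in the definition of $M=M_P((1-\epsilon)\alpha,(1-\epsilon)\beta)$ with $|\theta(G)|>M-\rho$. If $P$ is continuous, then so is $Q$. In that case, spread the atoms of the $G_k$ uniformly over short centered intervals of a common length. This does not increase $K(Q,G)$, and it changes $\theta(G)$ arbitrarily little, so we may take $G$ continuous.

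Apply Lemma 3. Then mix each $G'_k$ with the average of all the components of $G'$, using a positive weight so small that $\theta$ changes by at most $\rho$ and the column distribution is at least $\mathbb G'/2$. Call the resulting law $G$. Its components are mutually absolutely continuous, $|\theta(G)|\ge M-C\rho$, and
$$\mathbb P\ge u\nu,\qquad \mathbb G\ge v\nu,\qquad\text{where } u=C^{-1}e^{-(1-\epsilon^2)\alpha},\quad v=C^{-1}s^{-(1-\epsilon^2)}.$$

Draw $S$ uniformly from the sets of size $s$. Independently mark each column outside $S$ with probability $u$, and each column in $S$ with probability $v$. Draw the marked columns from $\nu$. Draw the others from the normalized version of $\mathbb P-u\nu$ or $\mathbb G-v\nu$, respectively. The data then have the required distribution.

Condition on the data, the marked set $J$, the set $S\setminus J$ and the randomization of the rule. Then $N_0=|J\setminus S|$ and $N_1=|J\cap S|$ are known, and $J\cap S$ is uniform among the subsets of $J$ of size $N_1$. A successful $\hat S$ contains $S\setminus J$, and so has at most $d-s+N_1$ elements in $J$. If $N_1\ge1$ and $N_0\ge d-s$, the conditional probability of success is at most
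$$\binom{d-s+N_1}{N_1}\Big/\binom{N_0+N_1}{N_1}=\prod_{i=1}^{N_1}\frac{d-s+i}{N_0+i}\le\frac{d-s+1}{N_0+1}.$$
The last expression is also a valid bound when $N_0<d-s$, as it then exceeds one.

The variables $N_0$ and $N_1$ are binomial, with $\Pr(N_1=0)\le e^{-sv}$ and $E(N_0+1)^{-1}\le\{(p-s+1)u\}^{-1}$. The average success probability is therefore at most $e^{-sv}+e^{-\alpha}/u$. This is the stated bound, and it must hold for at least one $S$.

Finally, suppose that $P$ is a noise law and $\theta(G)\ne0$. Then $\Pr(W_r=1\mid\boldsymbol X)$ is a symmetric, nonconstant function of $(X_j)_{j\in S}$. The distribution of these covariates is equivalent to a product measure, so the function depends on each of them. Hence $S$ is the active set. ∎

*Proof of Theorem 3.* Let $\bar M(a,b')=\sup_{P\in\mathcal N}M_P(a,b')$. We claim that $\delta^*$ is a threshold whenever the following two properties hold:

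(a) $\bar M(a,b')=\delta^*+o(\sigma\sqrt L)$ if $a=\alpha+o(L)$ and $b'=\beta+o(L)$;

(b) for each $c>0$, some fixed $\epsilon\in(0,1/4]$ gives $\bar M((1-\epsilon)\alpha,(1-\epsilon)\beta)\ge\delta^*-c\sigma\sqrt L/2$ for large $n$.

For the upper bound, apply Theorem 1(ii) with $\epsilon=\epsilon_n$ and $a=\alpha+2\epsilon_nL$. By (D1), $\epsilon_n\to0$, and $\eta=8\epsilon_n\sigma\sqrt L$. Property (a) thus verifies the hypothesis for large $n$. The failure probability is at most $4e^{-\epsilon_nL/2}$, which tends to zero because $\epsilon_n\ge L^{-1/5}$. The lower bound follows from (b), Theorem 2(ii) and (D1). This proves the claim.

In this application, the two levels in the proof of Theorem 1(ii) differ by at least $\{c-o(1)\}\sigma\sqrt L$. The upper bound therefore survives any uniform perturbation of the statistics of size $o(\sigma\sqrt L)$, which justifies Remark 5. By (A.1), $0\le T_j(b)-T_j(0)\le\sigma\sqrt{b/2}$. This is such a perturbation when $\beta=o(\alpha)$, which gives the statement about $b=0$.

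For part (i), properties (a) and (b) follow from Lemma 4, since $V(P)\le\sigma^2/4$ and, under (D2), $L\chi=o(\sigma\sqrt L)$.

For part (ii), a noise law $(F,\dots,F)$ has $\theta=0$, $f_0=1/2-F$ and $f_k=w_k(F-1/2)$ for $k\ge1$. Hence $V=\sigma^2/12$.

Independence of $W_r$ means that $P_0=\sum_{k\ge1}w_kP_k=:F$, and again $\theta=0$. Draw a group $k\ge1$ with probability $w_k$, and then draw $X$ from $P_k$. Put $Z=w_k/n_k$ and $U=|2F(X)-1|$, so that $U$ is uniform on $[0,1]$. With $q$ the quantile function of $Z$, the rearrangement inequality gives
$$V(P)-\frac1{12n_0}=\sum_{k\ge1}\frac{w_k^2}{n_k}\operatorname{Var}_{P_k}(F)\le\frac{E(ZU^2)}4\le\frac14\int_0^1q(u)u^2\,du=\frac{E\max(Z_1,Z_2,Z_3)}{12}.$$
To attain equality, divide $[0,1]$ into intervals of lengths $w_k$, in increasing order of $w_k/n_k$, and let $P_k$ be $F$ conditioned on $U$ lying in the interval of group $k$. Then $Z=q(U)$, and $F(X)$ has mean $1/2$ in every group. Thus $\sup V=\sigma_*^2/12$, and part (i) applies.

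For part (iii), let $P=(F,\dots,F)$ be a noise law. If $K(Q,P)\le a$ and $K(Q,G)\le b'$, the inequalities behind (A.1) give
$$|\theta(G)-B(Q_0,F)|\le\sigma\sqrt{b'/2}+\Big(\frac{a}{2\min_{k\ge1}n_k}\Big)^{1/2}.$$
Here $B(Q_0,F)=\int(1/2-F)\,dQ_0$, and $1/2-F(X)$ is uniform on $[-1/2,1/2]$ under $F$. The function $h$ is the Cramér transform of this uniform distribution, and is a continuous increasing bijection from $[0,1/2)$ to $[0,\infty)$.

By the variational formula for KL, $|B(Q_0,F)|\le h^{-1}(a/n_0)$. Equality is attained by an exponential tilt $Q_0$ of $F$, with $Q_k=F$ for $k\ge1$ and $G=Q$. Under (D3), it follows that $\bar M(a,b')\to h^{-1}(\zeta')$ whenever $a/n_0\to\zeta'$ and $b'=o(n_0)$. Since $\sigma\sqrt L\to\sqrt\zeta$, properties (a) and (b) hold with $\delta^*=h^{-1}(\zeta)$. ∎

*Proof of Proposition 1.* By Remark 1, the original procedure ranks by $|\theta(\hat P^j)|$. Let $t=\sqrt{\alpha/(6n_0)}$, and note that $\rho$ and $L\chi$ are both $o(t)$. Fix $c'\in(c,1)$ and $\epsilon$ with $(1+\epsilon)c'^2<1$.

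The active law $G$ has $V(G)\sim1/(4n_0)$. Indeed, under $G_0$ the function $f_0$ converges in distribution to $\pm1/2$ with equal probabilities, while group $1$ contributes at most $1/(4n_1)$. Lemma 4 with $(a,b)=(c^2\beta,0)$ gives a law $Q$ with $K(Q,G)\le c^2\beta$ and
$$\theta(Q)=\delta-c\sqrt{\beta/(2n_0)}+o(t)=\{c+o(1)\}t.$$
Apply Lemma 3 with $(G,Q)$ in the roles of $(P,G)$ and $b=0$. It shows that each active covariate has $|\theta(\hat P^j)|\le\{c+o(1)\}t$ with probability at least $C_1^{-1}s^{-(1+\epsilon)c^2}$. By independence, this happens for some active covariate with probability tending to one.

A noise law has $V\sim1/(12n_0)$. The same argument with $a=c'^2\alpha$ shows that each inactive covariate has $|\theta(\hat P^j)|\ge\{c'-o(1)\}t$ with probability at least $C_1^{-1}e^{-(1+\epsilon)c'^2\alpha}$. The number of such covariates is binomial, and its mean divided by $d-s+1$ tends to infinity. With probability tending to one, therefore, at least $d-s+1$ inactive covariates rank strictly above an active one. The top $d$ then cannot contain $\mathcal A$. ∎
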